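# A SHORT PROOF OF THE MINIMAX THEOREM FOR INTEGRALS OF ANALYTIC PROCESSES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The integral of an analytic process is to be estimated from $N$ of its values. Benhenni and Istas showed that linear estimators are minimax among all estimators over the class $\mathbf H^p$, $1\le p\le\infty$. They identified the minimax risk, and bounded its decay by quoting theorems on optimal quadrature.

We prove these results directly. The value of the risk follows from the triangle and Cauchy–Schwarz inequalities. Its decay follows from Jensen's inequality and from the residue theorem applied to one explicit midpoint rule. The argument gives the exact order $N^{1/q}\exp(-2\pi\sqrt{N/q})$, where $1/p+1/q=1$, with constants independent of $p$.

## 1. INTRODUCTION

A random process $X$ is usually recorded at only finitely many times, and an integral
$$I(X)=\int_{-1}^1\phi(t)X(t)\,dt$$
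must be estimated from these values. Is anything lost by combining them linearly? How small can the mean squared error be made with $N$ observations?

For processes of finite smoothness the error decays like a power of $N$; see Sacks and Ylvisaker (1966), Benhenni and Cambanis (1992) and Stein (1995). Benhenni and Istas (1998) treated the classes $\mathbf H^p$ of analytic processes. Let $e(\mathbf H^p)$ be the minimax risk over all estimators, and $d(\mathbf H^p)$ the minimax risk over linear ones. Their main theorem is that, for every design $-1<t_1<\dots<t_N<1$,
$$e(\mathbf H^p)=d(\mathbf H^p)=R_N^p:=\sup_{\|f\|_{H^p}\le1}|I(Bf)|^2,\qquad B(z)=\prod_{k=1}^N\frac{z-t_k}{1-t_kz}.\tag{1.1}$$
They also showed that $R_N^p$ is the maximal error of the best linear estimator built from the true covariance. For the infimum $d^*$ of $d$ over all designs, they gave the bounds
$$\tfrac49\, e^{-12\sqrt{N/q}}\le d^*(\mathbf H^p)\le121\,e^{-\sqrt{N/q}},\qquad 1\le p<\infty,\tag{1.2}$$
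$$e^{-10\pi\sqrt{N/2}}\le d^*(\mathbf H^\infty)\le e^{-2\pi\sqrt{N/2}}.\tag{1.3}$$

Two points in their statements need care. First, their formula for $R_N^p$ omits the weight, so that formula and the lower bounds refer to $\phi=1$. We keep the weight in (1.1). Second, the upper bound in (1.3) is false for $N=1$ and must be read for large $N$. We obtain it for $N\ge105$.

Their proof of (1.1) passes through the reproducing kernel space of the process, Parzen's isometry, the Riesz factorization theorem and an optimal recovery theorem from Micchelli and Rivlin (1985). The bounds (1.2) and (1.3) are imported from Newman (1979), Loeb and Werner (1974) and Micchelli and Rivlin (1985). The exact order in the deterministic problem is due to Andersson (1980) and Andersson and Bojanov (1984); see also Levin and Saff (1993). The route to that order known to us first constructs a Blaschke product that is small on the interval, as in Ganelius (1976). It then uses an argument of Gaussian type to make each node count twice.

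None of these results is used here. Identity (1.1) is proved by Lemma 2.1 and Theorems 3.1 and 3.2, each in a few lines. The ideas in this part are classical, and the gain is the removal of the surrounding theory. The coefficients are chosen by the extension step of Helly (1912), which here yields Smolyak's lemma (see Bakhvalov (1971)). The Cauchy–Schwarz estimate is the one behind Lemma 2.2 of Benhenni and Istas, but we apply it directly to the error. Theorem 4.1 treats the covariance-based estimator.

Theorem 5.1 replaces (1.2) and (1.3) by a single sharper statement. Its lower bound uses a known argument by Jensen's inequality; see Sugihara (1997) and Goda, Kazashi and Tanaka (2024), and Newman (1964) for the underlying integral.

The upper bound is proved in Section 6 and contains the new idea. We *average* Blaschke factors instead of multiplying them, and take the midpoint rule in the resulting variable. No product then has to be estimated, and no Gaussian step is needed. Changes of variable and contour integrals are standard in quadrature (Stenger (1973)), and linearly tapered node densities are discussed by Trefethen, Nakatsukasa and Weideman (2021). We have not seen this particular rule elsewhere, although we know the papers of Andersson, of Andersson and Bojanov, and of Levin and Saff only at second hand.

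## 2. NOTATION AND DEFINITIONS

Let $\Omega$ be the open unit disc. Fix $N\ge1$ and $1\le p\le\infty$, and let $1/p+1/q=1$, with $1/\infty=0$. For a function $f$ on $\Omega$ whose modulus is subharmonic, put
$$\|f\|=\lim_{r\uparrow1}\Big(\frac1{2\pi}\int_{-\pi}^{\pi}|f(re^{i\theta})|^p\,d\theta\Big)^{1/p},$$
with a supremum over $\theta$ when $p=\infty$. The weight $\phi$ is analytic in $\Omega$, real on $(-1,1)$, and bounded by $1$ in modulus.

We write $H^p$ for the real vector space of analytic functions on $\Omega$ that are real on $(-1,1)$ and have $\|f\|<\infty$. Restricting to real functions does not change $R_N^p$. Indeed, a complex $f$ can be rotated so that $I(Bf)$ is real, and then replaced by $\frac12\big(f(z)+\overline{f(\bar z)}\big)$.

The integrals exist by the Fejér–Riesz inequality (Duren (1970), Th. 3.13), which gives
$$\int_{-1}^1|f(t)|\,dt\le\pi\|f\|,\qquad f\in H^p.\tag{2.1}$$
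This is the only theorem on Hardy spaces that we quote.

The class $\mathbf H^p$ consists of the second order processes $X$ on $\Omega$ that are complex differentiable in quadratic mean, are real on $(-1,1)$, and satisfy
$$\|\sigma_X\|\le1,\qquad\text{where }\ \sigma_X(z)=\big(\mathbb E|X(z)|^2\big)^{1/2}.$$
All our proofs apply whether or not the processes are required to be centered.

For $X\in\mathbf H^p$ and a real square integrable variable $Y$, the function $f_Y(z)=\mathbb E[X(z)Y]$ is analytic. The Cauchy–Schwarz inequality gives $|f_Y|\le\sigma_X(\mathbb EY^2)^{1/2}$, so
$$f_Y\in H^p,\qquad\|f_Y\|\le(\mathbb EY^2)^{1/2}.\tag{2.2}$$
As usual, $I(X)$ is the square integrable variable characterized by
$$\mathbb E[I(X)Y]=I(f_Y)\quad\text{for all such }Y.$$
It exists because the right-hand side is a bounded linear functional of $Y$, by (2.1) and (2.2).

An estimator has the form $\alpha(X(t_1),\dots,X(t_N))$, with $\alpha:\mathbb R^N\to\mathbb R$ measurable. Its maximal error is
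$$\sup_{X\in\mathbf H^p}\mathbb E\big(I(X)-\alpha(X(t_1),\dots,X(t_N))\big)^2.$$
The infimum of this quantity over all $\alpha$ is $e(\mathbf H^p)$, and its infimum over linear $\alpha$ is $d(\mathbf H^p)$.

**LEMMA 2.1.** *Let $L(f)=\sum_kc_kf(t_k)$ with real $c_k$. If $|I(f)-L(f)|\le\delta\|f\|$ for all $f\in H^p$, then $\mathbb E(I(X)-L(X))^2\le\delta^2$ for all $X\in\mathbf H^p$.*

*Proof.* Apply (2.2) to the error itself, $Y=I(X)-L(X)$:
$$\mathbb EY^2=I(f_Y)-L(f_Y)\le\delta\|f_Y\|\le\delta\,(\mathbb EY^2)^{1/2}.\qquad\square$$

## 3. MINIMAX RISK FOR LINEAR AND NON-LINEAR ESTIMATORS

Fix a design and put $\rho=\sqrt{R_N^p}$. The lower bound holds for all estimators at once.

**THEOREM 3.1.** *For every design, $e(\mathbf H^p)\ge R_N^p$.*

*Proof.* Let $f\in H^p$ with $\|f\|\le1$, and let $\varepsilon$ be a fair random sign. The process $X=\varepsilon Bf$ belongs to $\mathbf H^p$, and all its observations are zero. The mean squared error of $\alpha$ on this process is therefore $I(Bf)^2+\alpha(0,\dots,0)^2$. Take the supremum over $f$. $\square$

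A linear estimator attains this bound.

**THEOREM 3.2.** *For every design, some linear estimator has maximal error at most $R_N^p$. Consequently*
$$e(\mathbf H^p)=d(\mathbf H^p)=R_N^p.$$

*Proof.* Let $V_k$ be the space of $f\in H^p$ that vanish at $t_{k+1},\dots,t_N$, so that $V_N=H^p$. We choose $c_1,\dots,c_N$ in turn so that $\Lambda_k(f)=I(f)-\sum_{j\le k}c_jf(t_j)$ satisfies
$$|\Lambda_k(f)|\le\rho\|f\|,\qquad f\in V_k.\tag{3.1}$$

If $f\in V_0$, then $f/B$ is analytic. It has the same norm as $f$, because $|B(z)|\to1$ uniformly as $|z|\to1$. So for $k=0$, (3.1) follows from the definition of $\rho$.

Assume (3.1) for $k-1$. The set $S=\{f\in V_k:f(t_k)=1\}$ is nonempty, since it contains a polynomial. For $f,g\in S$ we have $f-g\in V_{k-1}$, and the triangle inequality gives
$$\Lambda_{k-1}(f)-\rho\|f\|\le\Lambda_{k-1}(g)+\rho\|g\|.$$
Let $c_k$ be the supremum of the left-hand side over $f\in S$. Then $|\Lambda_{k-1}(f)-c_k|\le\rho\|f\|$ on $S$. Every element of $V_k$ is a multiple of an element of $S$ or lies in $V_{k-1}$, so (3.1) holds for $k$.

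The case $k=N$ and Lemma 2.1 prove the first assertion. With Theorem 3.1 we get $R_N^p\le e(\mathbf H^p)\le d(\mathbf H^p)\le R_N^p$. $\square$

This completes the proof of (1.1).

## 4. THE PARAMETRIC LINEAR ESTIMATOR IN $\mathbf H^p$

Let $\widehat L_N(X)$ be the orthogonal projection of $I(X)$ on the span of $X(t_1),\dots,X(t_N)$. When the covariance matrix of the observations is nonsingular, this is the estimator obtained by inverting it.

**THEOREM 4.1.** *For every design,*
$$\sup_{X\in\mathbf H^p}\mathbb E\big(I(X)-\widehat L_N(X)\big)^2=R_N^p.$$
*The supremum is unchanged if the covariance matrix is required to be nonsingular.*

*Proof.* On each process the projection does at least as well as the estimator of Theorem 3.2. This gives the upper bound.

Conversely, take $f\in H^p$ with $\|f\|\le1$, a number $0<\delta<1$, and independent fair signs $\varepsilon_0,\dots,\varepsilon_N$. The process
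$$X(z)=(1-\delta)\,\varepsilon_0B(z)f(z)+\frac\delta N\sum_{j=1}^N\varepsilon_jz^{j-1}$$
belongs to $\mathbf H^p$ by the triangle inequality. Its covariance matrix is nonsingular because the Vandermonde matrix of the design is. The observations do not involve $\varepsilon_0$, so the mean squared error is at least $(1-\delta)^2I(Bf)^2$. Let $\delta\to0$ and take the supremum over $f$. $\square$

## 5. RATES OF CONVERGENCE

Put
$$s=\sqrt{N/q},\qquad\gamma_N=N^{1/(2q)}e^{-\pi s}.$$
We shall twice use the inequality
$$(a\sqrt q)^{1/q}\le a\qquad(a\ge2,\ 1\le q<\infty),\tag{5.1}$$
which follows from $\sqrt q\le e^{(q-1)/2}\le a^{q-1}$.

**THEOREM 5.1.** *Let $\phi=1$. For all $N\ge1$ and $1\le p\le\infty$,*
$$\frac2e\,\gamma_N\le\sqrt{d^*(\mathbf H^p)}\le1200\,\gamma_N.$$
*The upper bound holds for every weight $\phi$ as in Section 2.*

*Proof.* The upper bound is Theorem 6.1 below. For the lower bound, fix a design and a number $A\ge1$, and let
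$$g(z)=(1-z^2)^{-(1-1/A)/p}.$$
We have $\|g\|\le A^{1/p}$. This is clear for $p=\infty$. For $p<\infty$, the inequality $|1-r^2e^{2i\theta}|\ge2r|\sin\theta|$ gives
$$\|g\|^p\le\frac2\pi\int_0^{\pi/2}(2\sin\theta)^{1/A-1}\,d\theta\le\int_0^1\tau^{1/A-1}\,d\tau=A.$$

Substitute $t=\tanh x$ and $t_k=\tanh x_k$. Then
$$B(t)=\prod_k\tanh(x-x_k),\qquad g(t)\,dt=(\operatorname{sech}x)^{2\beta}dx,\qquad\beta=\frac1q+\frac1{pA}.$$
We have $\operatorname{sech}x\ge e^{-|x|}$. Expanding in powers of $e^{-2|x|}$ gives
$$\int_{\mathbb R}\log\tanh^2x\,dx=-4\sum_{n\text{ odd}}n^{-2}=-\frac{\pi^2}2.$$
Now test the supremum in (1.1) with $f=A^{-1/p}Bg$, and apply Jensen's inequality on $[-A,A]$:
$$\rho\ge A^{-1/p}\int_{-A}^Ae^{-2\beta|x|}\prod_k\tanh^2(x-x_k)\,dx\ge2A^{1/q}\exp\Big(-\frac1p-\frac Aq-\frac{\pi^2N}{4A}\Big).\tag{5.2}$$
If $q<\infty$, take $A=\frac\pi2\sqrt{Nq}\ge\sqrt N$. If $q=\infty$, let $A\to\infty$. In both cases $\rho\ge(2/e)\gamma_N$, and Theorem 3.1 finishes the proof. $\square$

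**REMARK 5.2.** We check that (1.2) and (1.3) follow. The lower bound in (1.2) holds because $2/e>2/3$ and $\pi<6$. The upper bound says that $\sqrt{d^*}\le11e^{-s/2}$, and there are two cases.

- If $s\le5/2$, then (2.1) gives $\sqrt{d^*}\le\pi<11e^{-5/4}\le 11e^{-s/2}$.
- If $s\ge5/2$, then $N^{1/(2q)}=(s\sqrt q)^{1/q}\le s$ by (5.1). On this range the function $1200\,s\,e^{-(\pi-1/2)s}$ decreases, and its initial value is less than $5$.

For $p=\infty$, (5.2) gives $\sqrt{d^*}\ge\pi\sqrt N e^{-\pi\sqrt N}$, which implies the lower bound in (1.3). Since $\pi e^{-\pi}>e^{-\pi/\sqrt2}$, it also shows that the upper bound in (1.3) fails for $N=1$. That bound holds for $N\ge105$, because then $1200\sqrt Ne^{-\pi\sqrt N}\le e^{-\pi\sqrt{N/2}}$.

## 6. CONSTRUCTION OF RATE-OPTIMAL ESTIMATORS

### 6.1. A NONPARAMETRIC ESTIMATOR IN $\mathbf H^p$, $1\le p\le\infty$

Now let $A>0$ be the solution of $2A+A^2/q=\pi^2N$. Then $A\ge2$, since $\pi^2>8$. For $q<\infty$ we have $A^2/q\le\pi^2N$ and $(1+A/q)^2=1+\pi^2s^2$, so
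$$A\le\pi\sqrt{Nq},\qquad A/q\ge\pi s-1.\tag{6.1}$$
Define
$$\psi(z)=\frac1\pi\int_{-A}^A\big(1+b_y(z)\big)\Big(1+\frac{A-|y|}q\Big)\,dy,\qquad b_y(z)=\frac{z-\tanh(y/2)}{1-z\tanh(y/2)}.$$

The function $\psi$ is analytic in a neighbourhood of the closed disc. Each $b_y$ fixes $\pm1$, has positive derivative on $[-1,1]$, and preserves the sign of the imaginary part. Hence:

- $\psi(-1)=0$ and $\psi(1)=2\pi N$;
- $\psi'>0$ on $[-1,1]$;
- $\psi(z)$ is real only when $z$ is real.

Our design and estimator are those of the midpoint rule in the variable $\psi$:
$$\psi(t_k)=(2k-1)\pi,\qquad Q(f)=\sum_{k=1}^N\frac{2\pi}{\psi'(t_k)}\,f(t_k),\qquad\bar L_N(X)=Q(\phi X).$$
They do not depend on the covariance of $X$.

### 6.2. ITS MAXIMAL ERROR

**THEOREM 6.1.** *For all $N\ge1$ and $1\le p\le\infty$,*
$$\sup_{X\in\mathbf H^p}\mathbb E\big(I(X)-\bar L_N(X)\big)^2\le(1200\,\gamma_N)^2.$$

*Proof.* Since $\|\phi f\|\le\|f\|$, Lemma 2.1 reduces the claim to
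$$\Big|Q(f)-\int_{-1}^1f\Big|\le1200\,\gamma_N\|f\|,\qquad f\in H^p.\tag{6.2}$$
Replacing $f(z)$ by $f(rz)$ and letting $r\uparrow1$, we may assume that $f$ is analytic near the closed disc.

Let
$$K=\frac1{1+e^{-i\psi}}.$$
By the three properties of $\psi$, the poles of $K$ in the closed disc are exactly $t_1,\dots,t_N$. They are simple, with residues $1/(i\psi'(t_k))$. Let $C_+$ and $C_-$ be the upper and lower unit semicircles, oriented counterclockwise. Since $\int_{C_-}f\,dz=\int_{-1}^1f$, the residue theorem gives
$$Q(f)-\int_{-1}^1f=\int_{C_+}fK\,dz+\int_{C_-}f\,(K-1)\,dz.$$
Moreover $1-K(\bar z)=\overline{K(z)}$. Hölder's inequality therefore yields
$$\Big|Q(f)-\int_{-1}^1f\Big|\le2\pi\kappa\|f\|,\qquad\kappa=\Big(\frac1\pi\int_{C_+}|K|^q\,|dz|\Big)^{1/q},\tag{6.3}$$
with $\kappa=\sup_{C_+}|K|$ when $q=\infty$.

To estimate $\kappa$, parametrize $C_+$ by
$$z=\tanh\Big(\frac x2+\frac{i\pi}4\Big)=\tanh x+i\operatorname{sech}x,\qquad x\in\mathbb R.$$
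Then $|dz|=\operatorname{sech}x\,dx$, and the addition formula for $\tanh$ gives
$$b_y(z)=\tanh(x-y)+i\operatorname{sech}(x-y).$$
Write $\psi(z)=u+iv$, so that $|K|^{-1}=|1+e^ve^{-iu}|\ge e^v-1$.

*Case $|x|\ge A$.* Recall that $1\pm\tanh\tau=e^{\pm\tau}\operatorname{sech}\tau$. Comparing integrands gives $0\le u\le v$ when $x\le-A$, and $0\le2\pi N-u\le v$ when $x\ge A$. If $v\le\pi/2$, it follows that $\cos u\ge0$. If $v>\pi/2$, then $e^v-1\ge1$. Either way,
$$|K|\le1.\tag{6.4}$$

*Case $|x|\le A$.* We have $v=v_0+v_1/q$, where
$$v_0=\frac1\pi\int_{-A}^A\operatorname{sech}(x-y)\,dy\ge\frac1\pi\int_0^2e^{-\tau}\,d\tau>\frac14,$$
$$v_1=\frac1\pi\int_{\mathbb R}(A-|x-\tau|)_+\operatorname{sech}\tau\,d\tau\ge A-|x|-\frac4\pi.$$
The first estimate uses $A\ge2$. The second uses $(A-|x-\tau|)_+\ge A-|x|-|\tau|$, together with $\int_{\mathbb R}\operatorname{sech}\tau\,d\tau=\pi$ and $\operatorname{sech}\tau\le2e^{-|\tau|}$. Since $v_1\ge0$,
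$$e^v-1\ge(e^{v_0}-1)\,e^{v_1/q}\ge\tfrac14e^{v_1/q}.$$
As $e^{4/\pi}<4$, we obtain
$$|K|\le4\,\big(4e^{|x|-A}\big)^{1/q}.\tag{6.5}$$

If $q=\infty$, then $\gamma_N=1$, and (6.4) and (6.5) give $\kappa\le4$. This proves (6.2).

If $q<\infty$, integrate the $q$th powers of (6.4) and (6.5) against $\operatorname{sech}x\le2e^{-|x|}$, and use (6.1):
$$\kappa^q\le\frac1\pi\big(4^q\cdot16A+4\big)e^{-A}\le4^q\cdot17\sqrt{Nq}\;e^{-A}.$$
By (5.1) and (6.1),
$$\kappa\le68\,N^{1/(2q)}e^{-A/q}\le68\,e\,\gamma_N.$$
Since $136\pi e<1200$, (6.3) gives (6.2). $\square$
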